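# Approximation of Koopman Operators over the Whole Plane from Samples of One Orbit

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies projection-based approximations of the Koopman operator that are built from Gaussian kernels centered on one orbit of a planar polynomial system. Existing error bounds for general observables apply on the set that the samples fill. We ask what happens on the rest of the state space. For a class of systems that contains the Van der Pol oscillator and the tunnel-diode circuit, we prove that any $n$ distinct samples from a fixed arc of a nonconstant trajectory, however short, give a worst-case error $\exp(-n^{1/2-o(1)})$ on every disc in the plane. No placement of $n$ samples in the plane improves the exponent $1/2$. The same upper bound holds for data-driven approximations of the orbital Koopman operators of trajectories that were never sampled. For the Lotka–Volterra system and the pendulum, convergence away from the orbit fails. The main step is a propagation of smallness theorem with sharp exponent for entire functions on a complex trajectory.

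**Keywords** Koopman Operator · Orbital Koopman Operator · Gaussian Kernel · Propagation of Smallness · Invariant Currents

**Mathematics Subject Classification (2020)** 37 · 41 · 32

## 1 Introduction

In this paper we estimate the error of Koopman approximations at points that are far from every sample. We follow the setting of Kurdila et al. [1]. A kernel $\mathfrak K$ induces a reproducing kernel Hilbert (RKH) space $H_X$ over the state space $X$. A set $\Omega_n$ of $n$ samples is drawn from a limiting set $\Omega\subset X$, and $P_{\Omega_n}$ is the orthogonal projection onto the span of the functions $\mathfrak K_\xi:=\mathfrak K(\xi,\cdot)$, $\xi\in\Omega_n$. The Koopman operator $U_fg:=g\circ f$ is approximated by
$$U_f^ng:=(P_{\Omega_n}g)\circ f .$$

Sections 1.1 to 1.4 describe the question, earlier work, the strategy and the results. Section 2 contains background material, and Section 3 verifies our main hypothesis for a family of oscillators. The error bounds are proved in Sections 4 and 5. Examples and conclusions follow in Sections 6 and 7.

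### 1.1 Motivation

The basic convergence theorem of [1] concerns observables in
$$H_\Omega:=\overline{\operatorname{span}\{\mathfrak K_\xi\mid\xi\in\Omega\}} .$$
It is stated for kernels that separate closed sets in the sense of [2]. For such a kernel, each point outside $\overline\Omega$ admits an observable that vanishes on $\Omega$ but not at that point. Samples in $\Omega$ therefore cannot determine observables elsewhere.

The Gaussian kernel is set aside in [1] because it does not separate all closed sets. But a failure to separate makes $H_\Omega$ larger, and $H_\Omega$ might then be all of $H_X$. In that case a one-dimensional orbit would determine every observable on the whole state space.

### 1.2 Broader Issues and Open Questions

#### 1.2.1 Most Relevant Work

The rates in [1], and the later uniform bounds of Köhne et al. [3], are expressed through the fill distance of the samples in the set where the error is measured. So are the classical Gaussian estimates, which give $\exp(-c\sqrt n\log n)$ for quasi-uniform samples in a square [4, Theorem 11.22]. In one variable, Yarotsky [5] and Karvonen and Suzuki [6] obtain Gaussian rates without a filling assumption. In two variables some assumption is needed, since all the samples can lie on the zero curve of an observable.

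More is known about polynomials on transcendental curves.

- Odani [7] proved that the Van der Pol limit cycle is not algebraic.
- Coman and Poletsky [8] showed that a normalized polynomial of degree $d$ has size at least $\exp(-Cd^2\log d)$ on a fixed piece of the graph of a transcendental entire function of finite positive order, along a sequence of degrees.
- Binyamini and Salant [9] recently proved sharp bounds on trajectories of vector fields defined over $\overline{\mathbb Q}$ that satisfy a global form of Nesterenko's D-property. For an integer polynomial in two variables their lower bound is $\exp(-Cd^2)$, where $d$ is the degree plus the logarithmic height.

These bounds do not pass to $H_X$ by truncation. Cutting off an element of $H_X$ at degree $d$ can leave a remainder of size $\exp(-cd\log d)$, far larger than the lower bounds just quoted.

#### 1.2.2 Open Questions

Suppose that $\Omega$ is an arc of one orbit. Does the Gaussian approximation $U_f^ng$ converge away from $\Omega$ for every $g\in H_X$? If so, how much accuracy is lost in comparison with samples spread over the plane? We know of no earlier rate of this kind, even for the Van der Pol limit cycle.

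### 1.3 Strategy of this Paper

The interpolation residual is an entire function with $n$ zeros on the arc. It is therefore exponentially small on a piece of the complexified orbit. Suppose that residuals of size $e^{-L}$ on this piece had size greater than $e^{-L^\gamma}$ somewhere in a fixed ball, with $\gamma<1/2$. From their logarithms we construct positive currents whose limit is a holonomy-invariant transverse measure. We show separately that the systems under study have no such measure.

Several ingredients are borrowed. The identification of transverse measures with closed currents is due to Ruelle and Sullivan; see [10]. Passing through pluriharmonic currents follows ideas of Garnett [11] and of Berndtsson and Sibony [12]. Concave weights on plurisubharmonic functions are familiar from [13]. The rescaling in Section 3 is of Boutroux's classical type, and algebraic curves are excluded by Puiseux expansions as in [14]. The lower bound adapts the weighted polynomial argument of [6].

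### 1.4 A Review of the New Results

Let $f$ be a time-step map of the Van der Pol oscillator or of the tunnel-diode circuit in [1]. Let $\Omega$ be a compact arc of any nonconstant trajectory, and let $K\subset\mathbb R^2$ be any closed disc. Theorems 1 and 3 show that, for every $\gamma<1/2$, all large $n$, and *any* $n$ distinct samples in $\Omega$,
$$e^{-C\sqrt n\log n}\ \le\ \sup_{\|g\|_{H_X}\le1}\|U_fg-U_f^ng\|_{C(K)}\ \le\ e^{-n^\gamma}.\tag{1}$$
The lower bound holds wherever in the plane the samples are placed. At the level of the exponent, nothing is lost by confining them to one arc.

The upper bound rests on Theorem 2, the propagation of smallness theorem. Theorem 4 extends the bound to samples taken at a fixed time step along a trajectory that approaches a limit cycle. Theorem 5 gives a fully data-driven version.

## 2 Definitions and Background

### 2.1 Notation and Symbols

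The state space is $X:=\mathbb R^2\subset\mathbb C^2$, with points $p=(x,y)$. The local flow of a polynomial vector field $V=(V_1,V_2)$, in real or complex time, is $S(t)$. We write $a\lesssim b$ when $a\le Cb$ with $C$ independent of the quantities that vary in the argument, and $a\approx b$ when also $b\lesssim a$. Planar area is $dA$, and $dd^c:=i\partial\bar\partial$.

### 2.2 The Gaussian RKH Space

Fix $\alpha>0$ and set $\mathfrak K(p,q):=e^{-\alpha\|p-q\|^2}$, so that $\mathfrak K_0=e^{-\alpha(x^2+y^2)}$. By [15], $H_X$ consists of the functions
$$g=\mathfrak K_0\sum_{i,j\ge0}c_{ij}x^iy^j,\qquad \|g\|_{H_X}^2=\sum_{i,j\ge0}\frac{i!\,j!}{(2\alpha)^{i+j}}\,c_{ij}^2<\infty .\tag{2}$$
By the Cauchy–Schwarz inequality, the unit ball of $H_X$ extends to a locally uniformly bounded family of entire functions on $\mathbb C^2$. By Cauchy's estimates, $u\mathfrak K_0\in H_X$ for every real entire function $u$ of order less than two.

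The residual $(I-P_{\Omega_n})g$ vanishes on $\Omega_n$ and has norm at most $\|g\|_{H_X}$. If $g$ itself vanishes on $\Omega_n$, then $P_{\Omega_n}g=0$.

### 2.3 Leaves and Invariant Currents

The nonconstant complex orbits of $V$ are its *leaves*. Near a point where $V\ne0$ there are coordinates $(t,\tau)$ centered at that point with $V=\partial_t$. A *flow box* is such a chart, defined near $\{|t|\le4a,\ |\tau|\le4a\}$ for some $a\le1$. The sets $\tau=\text{const}$ are its *plaques*.

Set $\omega:=V_2\,dx-V_1\,dy$. An *invariant current* is a nonzero closed positive $(1,1)$-current $T$ on $\mathbb C^2$ with $T\wedge\omega=0$. Integration over an invariant algebraic curve, which may consist of equilibria, is an example.

In a flow box, a positive current with $T\wedge\omega=0$ is a measure times $i\,d\tau\wedge d\bar\tau$. If it is closed, this measure is independent of $t$, so $T=\int[\tau=c]\,d\mu(c)$. The transverse measures $\mu$ are preserved by holonomy, that is, by sliding along leaves [10]. An invariant current gives no mass to finite sets.

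We use the following condition.

**(H)** For some $k\ge2$ and some constant $c\neq0$, $\deg_x(V_1-cx^k)<k$ and $\deg_xV_2\le k-2$.

In the coordinate $s=1/x$, condition (H) makes $s^{k-2}V$ holomorphic and transverse to $\{s=0\}$. The leaves thus extend to $M:=\mathbb P^1\times\mathbb C$, with no new singular points. The map $y:M\to\mathbb C$ is proper.

We denote by $\mathcal V$ the class of real polynomial vector fields that have no invariant current and satisfy (H) after a polynomial automorphism of the plane.

## 3 Oscillators Without Invariant Currents

Consider the system
$$\dot x=y-F(x),\qquad \dot y=-G(x)-by,\tag{3}$$
where $F=\sum_iF_ix^i$ has degree $k$, $b$ is a constant, and $1\le\deg G\le k-2$. It satisfies (H), has finitely many equilibria, and has no invariant line $y=\text{const}$.

**Theorem 1** *Suppose that $b\ne0$ or $k\ne2\deg G+2$. If (3) has an invariant current, then it has an invariant algebraic curve. If in addition one of the following holds, it has neither:*

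*(i) $b=0$;*

*(ii) $b\ne0$, $\deg G\le k-3$, and $(k-1)F_{k-1}^2\ne2kF_kF_{k-2}$.*

*Proof* Scaling $x$ and $y$ by the same complex constant, we assume $F_k=1$. Let $T$ be an invariant current. Punctured plaques are connected, so the transverse measures extend $T$ to a closed current on $M$. Its push-forward under $y$ is closed and of degree zero, hence a constant $m\ge0$. For compactly supported $2$-forms $\beta$ we thus have
$$\int T\wedge y^*\beta=m\int_{\mathbb C}\beta .\tag{4}$$
Since $y$ is not constant on any plaque, $m>0$.

*Step 1: Coordinates at infinity.* Put $y=r^k$ and $x=rw$. Set $(j,\ell):=(\deg G,\deg G)$ if $b=0$, and $(j,\ell):=(0,k)$ otherwise. Then $\dot y=c_0r^\ell(w^j+e_1)$ with $c_0\ne0$. With $d:=2k-1-\ell$ and $z:=kr^d/(c_0d)$, we compute
$$\dot z=r^{k-1}(w^j+e_1),\qquad \dot w=r^{k-1}(1-w^k+e_2).$$
Here $e_1,e_2$ are polynomials in $(1/r,w)$ that are divisible by $1/r$. Their degrees in $w$ are at most $k-2$ and $k-1$, respectively. The leaves solve
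$$\frac{dw}{dz}=\Phi(r,w):=\frac{1-w^k+e_2}{w^j+e_1}.$$

At a $k$th root of unity $\zeta$, the limit $(1-w^k)/w^j$ has derivative $\lambda_\zeta=-k\zeta^{-j-1}$. We have $1\le j+1<k$ and $2(j+1)\ne k$. The numbers $\lambda_\zeta$ therefore form a regular polygon centered at $0$ with at least three vertices.

Fix a small $\delta>0$. For large $|r|$ and every $\zeta$,
$$\begin{aligned}|\partial_w\Phi-\lambda_\zeta|&\le k/10&&\text{if }|w-\zeta|\le\delta,\\ |\Phi/(w-\zeta)-\lambda_\zeta|&\le k/10&&\text{if }\delta/2\le|w-\zeta|\le\delta .\end{aligned}\tag{5}$$
On $\mathcal W:=\{w\mid |w-\zeta|\ge\delta/2\text{ for all }\zeta\}$ we have
$$\frac{dz}{dw}=\frac{w^j}{1-w^k}+O\Big(\frac1{|r|(1+|w|)^2}\Big)=O\Big(\frac1{(1+|w|)^2}\Big).\tag{6}$$
We pull $T$ back to these coordinates and call its support $\Sigma$.

*Step 2: For large $|r|$, no point of $\Sigma$ has $w\in\mathcal W$.* Otherwise there is a sequence of such points with $z\to\infty$ and $z/|z|$ convergent. For some root $\zeta$, the number $2\pi i/\lambda_\zeta$ makes an angle of at most $\pi/3$ with the limiting direction.

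Rotate $z$ so that this number becomes $2\pi/k$. This rotates $\Phi$ and all the $\lambda$'s by the opposite angle, and we keep the notation. Now $\operatorname{Re}z\to+\infty$ along the sequence, and some root $\zeta'$ has $\operatorname{Re}\lambda_{\zeta'}\ge k/2$. Set $w_0:=\zeta'+3\delta/4$.

Every point of $\mathcal W$ is joined to $w_0$ by a path in $\mathcal W$ of uniformly bounded spherical length. By (6), following a leaf over this path changes $z$ by $O(1)$. Hence $\Sigma$ contains a point $(z_0,w_0)$ with $\operatorname{Re}z_0$ as large as we please. We use the corresponding branch of $r(z)$ on the right half-plane. Let $\mathbb H:=\{\operatorname{Re}z>\operatorname{Re}z_0-3\}$, and let $\mu$ be the transverse measure on $\mathbb H\times\{w_0\}$.

Fix a loop in $\mathcal W$ based at $w_0$ that winds once around $\zeta$ and around no other root. By (6) and the residue theorem, its holonomy satisfies
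$$\mathfrak h(z)=z+2\pi/k+o(1)\qquad(\operatorname{Re}z\to\infty).$$
By Cauchy's estimate, $\mathfrak h'=1+o(1)$. If $\operatorname{Re}z_0$ is large, $\mathfrak h$ is therefore injective on $\mathbb H$ and increases real parts by more than $\pi/k$.

Let $D:=\{|z-z_0|<1/k\}$. The sets $\mathfrak h^\nu(D)$, $0\le\nu<n$, are disjoint, and each has measure $\mu(D)>0$. They lie in a rectangle $\Pi_n\subset\{\operatorname{Re}z\ge\operatorname{Re}z_0-1\}$ with horizontal side $O(n)$ and vertical side $o(n)$. Thus
$$\mu(\Pi_n)\ge n\mu(D).\tag{7}$$

We contradict (7) by a flux estimate. Let $\rho(w)$ be smooth and radial about $\zeta'$. We take $\rho=1$ for $|w-\zeta'|\le\delta/2$ and $\rho=0$ for $|w-\zeta'|\ge\delta$, with negative radial derivative in between. Write $\partial_1$ for the derivative along leaves with respect to $\operatorname{Re}z$. By (5), $-\partial_1\rho\ge0$, and $-\partial_1\rho\gtrsim1$ for $w$ near $w_0$.

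Choose a product cutoff $\psi(z)\ge0$ with compact support in $\mathbb H$ that equals $1$ within distance $1/2$ of $\Pi_n$. Since the vertical side is $o(n)$, we can arrange $\int|\partial_1\psi|\,dA=o(n)$. The closed current $T$ annihilates $d(\psi\rho\,d\operatorname{Im}z)$. Hence, by (4),
$$\int T\wedge\psi\,(-\partial_1\rho)\,dA(z)=\int T\wedge\rho\,\partial_1\psi\,dA(z)\le m\int|\partial_1\psi|\,dA=o(n).$$
Over a small fixed disc about $w_0$, the plaques through $\Pi_n\times\{w_0\}$ are disjoint graphs with $|dz/dw|\approx1$. The left side is therefore $\gtrsim\mu(\Pi_n)$. This contradicts (7).

*Step 3: An algebraic curve.* By Step 2, there is $r_0$ such that a leaf in $\Sigma$ can be continued over every path in $\{|r|>r_0\}$, and it stays in one disc $|w-\zeta|<\delta/2$.

Suppose two points of $\Sigma$ lie over the same $r$ and in the same disc. Continue both to a ray on which $\lambda_\zeta z\to+\infty$. By (5), their difference grows exponentially along this ray unless it is zero. Since it is bounded, the points coincide.

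So for large $|y|$ the support of $T$ has finite fibers over $y$, and $|y|\approx|x|^k$ on it. These fibers are transversals and $m>0$, so the transverse measure has an atom. The Lelong number of $T$ is then bounded below along a plaque. By Proposition 2 in Appendix A, this plaque lies in an irreducible analytic curve $\Gamma\subset\operatorname{supp}T$, which is invariant by analytic continuation.

On $\Gamma$ we have $|y|\lesssim(1+|x|)^k$. Thus $\Gamma$ is a finite branched cover of the $x$-plane. The elementary symmetric functions of its sheets are entire and of polynomial growth, so $\Gamma$ is algebraic.

*Step 4: Cases (i) and (ii).* Near $x=\infty$, each sheet is a Puiseux series that satisfies
$$y'\,(y-F)=-(G+by).$$
It is either bounded or of size $|x|^k$. At least one sheet is unbounded, since $\Gamma$ is not horizontal. The sum of all the sheets is a polynomial.

In case (i), let $G_j$ be the leading coefficient of $G$. Unbounded and bounded sheets have the respective forms
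$$F-\frac{G_j+o(1)}{k}\,x^{j+1-k},\qquad \text{const}-\frac{G_j+o(1)}{k-j-1}\,x^{j+1-k}.$$
The negative powers cannot cancel in the sum, which is a contradiction.

In case (ii), bounded sheets equal $\text{const}+O(x^{-2})$. Unbounded sheets satisfy $y=F+O(x)$, and substituting again gives $y=F-bF/F'+O(x^{-2})$. The coefficient of $x^{-1}$ in $F/F'$ must therefore vanish. That coefficient is $(2kF_{k-2}-(k-1)F_{k-1}^2)/k^3$, which is nonzero. ∎

The absence of algebraic curves in case (i) is a case of Odani's theorem [7].

## 4 Approximations of the Koopman Operator $U_f$

### 4.1 Propagation of Smallness from a Leaf

The next theorem plays the role that the "many zeros" theorems play in [1].

**Theorem 2** *Let $V\in\mathcal V$, and let $\Lambda:=\{S(t)p_0\mid t\in\mathbb C,\ |t|\le t_0\}$, where $V(p_0)\ne0$ and $t_0>0$ is small. Let $\mathcal B$ be a locally uniformly bounded family of entire functions on $\mathbb C^2$. For every closed ball $B\subset\mathbb C^2$ and every $\gamma\in(0,1/2)$, there is $L_0$ such that*
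$$\sup_\Lambda|u|\le e^{-L}\quad\Longrightarrow\quad\sup_B|u|\le e^{-L^\gamma}$$
*for all $u\in\mathcal B$ and $L\ge L_0$.*

*Proof* The statement is invariant under polynomial automorphisms, so we assume (H). Since there is no invariant current, $V$ has finitely many equilibria and no invariant horizontal line.

Suppose that the implication fails for sequences $u_\nu\in\mathcal B$ and $L_\nu\to\infty$. We usually omit the index $\nu$. Set $N:=L^\gamma$. Because $\gamma<1/2$, we can fix $\theta\in(0,1)$ with
$$\gamma(1+\theta)<\theta .\tag{8}$$
We will construct an invariant current.

*Step 1: The approximating forms.* Average $|u|^2$ over small circles in complex time, and define
$$v(p):=N-\frac12\log\Big(e^{-2L}+\frac1{2\pi}\int_0^{2\pi}\big|u\big(S(e^{i\vartheta}/L)p\big)\big|^2\,d\vartheta\Big).$$
On any fixed ball and for all large $\nu$, this function is smooth and satisfies $1\le v\le2L$. The logarithm of a sum or integral of squared moduli of holomorphic functions is plurisubharmonic. Hence $\Theta:=-dd^cv\ge0$.

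The sub-mean value inequality gives $v\le N-\log|u|$. The functions $N^{-1}\log|u|$ are locally uniformly bounded above, and their suprema on $B$ exceed $-1$. By Proposition 1 in Appendix A,
$$\int_Ev^{1+\theta}\lesssim N^{1+\theta}\quad\text{for each compact }E\subset\mathbb C^2.\tag{9}$$

Set $R:=v^\theta\Theta\ge0$. Since $\Theta$ is closed,
$$-dd^cR=\theta v^{\theta-1}\Theta\wedge\Theta+\theta(1-\theta)v^{\theta-2}\,i\partial v\wedge\bar\partial v\wedge\Theta .\tag{10}$$
Both terms on the right are nonnegative.

*Step 2: The mass of $R$ near $p_0$ is $\gtrsim L^\theta$.* Take a flow box at $p_0$ with $4a\le t_0$. In it we have $|u|\le e^{-L}+C|\tau|$. Since $N\to\infty$, for large $\nu$ we obtain
$$v(t,\tau)\ge\min\{L,\log(a/|\tau|)\}\qquad(|t|,|\tau|\le a).$$

Fix $t$. Let $\bar v_t(s)$ be the mean of $v(t,\cdot)$ over $|\tau|=s$, and let $\sigma_t:=-(2\pi)^{-1}\Delta_\tau v\,dA$ on $|\tau|<a$. Jensen's formula gives
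$$\begin{aligned}L-\bar v_t(a)&\le\bar v_t(ae^{-L})-\bar v_t(a)=\int\min\{L,\log(a/|\tau|)\}\,d\sigma_t\\&\le\int v\,d\sigma_t\le(2L)^{1-\theta}\int v^\theta\,d\sigma_t .\end{aligned}$$
By superharmonicity, $\bar v_t(a)$ is at most the mean of $v(t,\cdot)$ over the disc $|\tau|<a$. By (9), its integral over $|t|<a$ is $O(N)=o(L)$. Integrating the last display over $|t|<a$ proves the claim.

*Step 3: The mass of $R\wedge i\omega\wedge\bar\omega$ is $o(L^\theta)$ on compact sets without equilibria.* It suffices to work in the part $|t|,|\tau|<a$ of an arbitrary flow box, where $\omega$ is a nonvanishing multiple of $d\tau$.

Fix $\tau$, and set $v_*(\tau):=\min_{|t|\le2a}v(t,\tau)$. The Green function of the disc $|t|<4a$ has a positive lower bound when both arguments lie in $|t|\le3a$. The Riesz decomposition of the positive superharmonic function $v(\cdot,\tau)$ therefore yields
$$\int_{|t|<a}(-\Delta_tv)\,dA\lesssim v_*(\tau).\tag{11}$$

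The averaging in the definition of $v$ also gives a Harnack inequality. The function
$$\eta(t):=\tfrac12\log\big(e^{-2L}+|u(t,\tau)|^2\big)-N$$
is subharmonic and negative on $|t|\le4a$. Let $|t_1|\le a$. On the disc $|t-t_1|\le1/(2L)$, the Poisson inequality bounds $e^{-2L}+|u|^2$ by three times its mean over $|t-t_1|=1/L$. On that disc we thus have
$$\eta\le\tfrac12\log3-v(t_1,\tau)\le-v(t_1,\tau)/3 .$$

The Green function with pole $t_1$ is $O(\log L)$ on the boundary of this small disc. The maximum principle gives $-\eta\gtrsim v(t_1,\tau)/\log L$ on $|t|\le3a$. Since $-v(t,\tau)\le\max_{|t'-t|=1/L}\eta(t')$, it follows that
$$\max_{|t|\le a}v(t,\tau)\lesssim v_*(\tau)\log L.\tag{12}$$

Combining (11), (12), (9) and (8), we find
$$\int_{|t|,|\tau|<a}R\wedge i\,d\tau\wedge d\bar\tau\lesssim\log L\int_{|\tau|<a}v_*^{1+\theta}\,dA\lesssim N^{1+\theta}\log L=o(L^\theta).$$

*Step 4: A nonzero limit.* Choose $\rho_0$ larger than $|y|$ at every equilibrium and on the box of Step 2. Every leaf in $M$ meets $\{|y|<\rho_0\}$. Otherwise $|y|$ would attain a positive minimum on the closure of the leaf, at a nonsingular point. The closure contains the plaque through that point. By the minimum modulus principle $y$ would be constant on this plaque, giving an invariant horizontal line.

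Leaves are transverse to $x=\infty$. Hence, for large $\rho_1$, every leaf meets the bidisc
$$\mathcal O:=\{|x|<\rho_1,\ |y|<\rho_0+1\}.$$
We take $\rho_1$ so large that $\mathcal O$ also contains the equilibria and the box of Step 2. Let $m_\nu\gtrsim L^\theta$ be the mass of $R$ on $\mathcal O$, and set $T_\nu:=R/m_\nu$.

Let $\mathcal G$ be the open set of points near which the masses of $T_\nu$ stay bounded as $\nu\to\infty$. It contains $\mathcal O$. We show that it contains each leaf that it meets.

In a flow box, suppose that $(t_1,0)\in\mathcal G$ with $|t_1|<a$. Choose a small closed bidisc $D_1\times D_2\subset\mathcal G$ centered at this point. Let $\chi(\tau)$ be a cutoff supported in $D_2$ and equal to $1$ near $0$. Let $\kappa(t)\ge0$ be a $C^2$ function that equals $(\log^+(2a/|t-t_1|))^3$ outside $D_1$. Outside $D_1$ we have $|\kappa_t|^2\lesssim\kappa_{t\bar t}$, so the mixed terms can be absorbed:
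$$dd^c(\kappa\chi^2)\ge\tfrac12\chi^2\kappa_{t\bar t}\,i\,dt\wedge d\bar t-C\,i\,d\tau\wedge d\bar\tau .$$

By (10), $\int T_\nu\wedge dd^c(\kappa\chi^2)\le0$. The contribution of $D_1\times D_2$ is bounded, and the contribution of $i\,d\tau\wedge d\bar\tau$ tends to zero by Step 3. Therefore
$$\int_{t\notin D_1}\chi^2\kappa_{t\bar t}\;T_\nu\wedge i\,dt\wedge d\bar t\lesssim1 .$$
Here $\kappa_{t\bar t}>0$ for $|t-t_1|<2a$. Together with Step 3, this shows that $\mathcal G$ contains $\{|t|<a,\ \tau=0\}$.

Leaves are connected and all of them meet $\mathcal O$, so $\mathcal G=\mathbb C^2$. A subsequence of $T_\nu$ thus converges weakly to a positive current $T$. Its mass on $\overline{\mathcal O}$ is at least one, and $dd^cT\le0$.

By Step 3, the measure $T\wedge i\omega\wedge\bar\omega$ vanishes away from the equilibria. It has no mass at them either, since $\omega$ vanishes there. The Cauchy–Schwarz inequality gives $T\wedge\omega=0$.

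*Step 5: $dd^cT=0$.* Fix a smooth convex function $A$ that vanishes on $(-\infty,0]$ and has slope one on $[1/2,\infty)$. We first show that
$$\int_{|y|\le2}T\wedge i\,dy\wedge d\bar y<\infty .\tag{13}$$

Near $\{x=\infty,\ |y|\le5\}$, use the coordinates $s=1/x$ and $\tau$, where $\tau=y+O(s)$ is constant on plaques. Choose $a$ so small that this chart covers $\{|s|<3a,\ |\tau|<4\}$, and that $|\tau|<3$ on $\{|s|\le a,\ |y|\le2\}$.

Let $\chi(\tau)\ge0$ be a cutoff in $|\tau|<4$ that equals $1$ on $|\tau|\le3$. Let $\kappa(s)\ge0$ be a cutoff in $|s|<2a$ that equals $1$ near $|s|\le a$. For $0<\varepsilon<1$, the nonnegative function
$$\chi(\tau)\,\kappa(s)\,A\big(1+|s|^2+\varepsilon\log|s|\big)$$
has compact support in $\mathbb C^2$. The pairing of $T$ with its $dd^c$ is therefore nonpositive.

Only the $s\bar s$ derivative contributes, because $T\wedge d\tau=0$. On $a\le|s|\le2a$ this derivative is bounded uniformly in $\varepsilon$. On $0<|s|<a$ it is at least $\chi A'(1+|s|^2+\varepsilon\log|s|)$, which is nonnegative and tends to $\chi$ as $\varepsilon\to0$. By Fatou's lemma, $\chi\,T\wedge i\,ds\wedge d\bar s$ has finite mass on $0<|s|<a$. Since $|dy/ds|\lesssim1$ on plaques, (13) follows.

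Now let $\ell\ge0$ be a smooth subharmonic function on $\mathbb C$ that equals $\log|\cdot|$ outside the disc of radius two. For $\delta,\varepsilon>0$, set
$$\chi_{\delta,\varepsilon}:=A\big(1-\delta\ell(y)-\varepsilon\ell(x)\big).$$
This function has compact support. Convexity of $A$ and $0\le A'\le1$ give
$$0\le\int\chi_{\delta,\varepsilon}\,(-dd^cT)\le\delta\int T\wedge dd^c\ell(y)+\varepsilon\int_{\delta\ell(y)\le1}T\wedge dd^c\ell(x).$$
The first integral on the right is finite by (13). The second is over a compact set that does not depend on $\varepsilon$. Let $\varepsilon\to0$ and then $\delta\to0$. The functions $\chi_{\delta,\varepsilon}$ increase to $A(1)>0$, so $dd^cT=0$.

*Step 6: $T$ is closed.* By Step 5, the positive measures $-dd^cT_\nu$ tend weakly to zero. Their masses on compact sets therefore tend to zero.

Let $\beta$ be a test $(1,0)$-form with support $E$. We have $\partial R=\theta v^{\theta-1}\partial v\wedge\Theta$. The Cauchy–Schwarz inequality for the positive form $\Theta$, together with (10), gives
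$$\Big|\int\partial T_\nu\wedge\bar\beta\Big|^2\le\frac\theta{1-\theta}\Big(\int_E-dd^cT_\nu\Big)\Big(\int T_\nu\wedge i\beta\wedge\bar\beta\Big)\longrightarrow0 .$$
Thus $\partial T=0$, and $dT=0$ because $T$ is real. So $T$ is an invariant current, contrary to $V\in\mathcal V$. ∎

### 4.2 The Approximations $U_f^n$, $\Omega$ an Arc

Fix a time step $t_*>0$ and set $f:=S(t_*)$. Let $K\subset X$ be a compact set with nonempty interior on which the flow exists up to time $t_*$. Define
$$\mathcal E(\Omega_n):=\sup_{\|g\|_{H_X}\le1}\|U_fg-U_f^ng\|_{C(K)} .$$

**Theorem 3** *Let $V\in\mathcal V$, and let $\Omega:=\phi([0,t_1])$, $t_1>0$, be an arc of a nonconstant real trajectory.*

*(a) For each $\gamma\in(0,1/2)$ there is $n_0$ such that $\mathcal E(\Omega_n)\le e^{-n^\gamma}$ for every set $\Omega_n$ of $n\ge n_0$ distinct points of $\Omega$. In particular, $H_\Omega=H_X$.*

*(b) There is $C$ such that $\mathcal E(\Omega_n)\ge e^{-C\sqrt n\log n}$ for every set $\Omega_n$ of $n\ge2$ points of $X$.*

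*Proof* (a) Let $\|g\|_{H_X}\le1$ and $u:=(I-P_{\Omega_n})g$. The function $u\circ\phi$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,t_1]$. It has $n$ zeros in that interval. Proposition 3 in Appendix A gives $|u\circ\phi|\lesssim e^{-cn}$ on a fixed disc about $t=0$.

Apply Theorem 2 to the unit ball of $H_X$, with an exponent in $(\gamma,1/2)$. For each ball $B$ and all large $n$, we obtain
$$\sup_B|(I-P_{\Omega_n})g|\le e^{-n^\gamma}\|g\|_{H_X}.\tag{14}$$
Since $U_fg-U_f^ng=u\circ f$, the bound follows on taking $B\supset f(K)$. If $g\perp H_\Omega$, then $P_{\Omega_n}g=0$ for every $\Omega_n\subset\Omega$, and (14) forces $g=0$.

(b) Let $d:=\lfloor\sqrt{2n}\rfloor$. Since $(d+1)(d+2)/2>n$, some nonzero real polynomial $q$ of degree at most $d$ vanishes on $\Omega_n$. Normalize its maximum modulus on a fixed square in $f(K)$ to be one.

The Bernstein–Walsh inequality in each variable bounds the coefficients of $q$ by $C^d$. By (2), $g:=q\mathfrak K_0$ has norm at most $C_1^d\sqrt{d!}$. On the other hand $U_f^ng=0$ and $\|U_fg\|_{C(K)}\gtrsim1$. Dividing $g$ by its norm proves the bound. ∎

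The observables $g$ and $-g$ in part (b) have the same values on $\Omega_n$. The lower bound therefore applies to every method that uses only those values. It also shows that the exponent $1/2$ in Theorem 2 cannot be increased.

The upper bound can be stated in terms of the fill distance $h_{\Omega_n,\Omega}:=\sup_{p\in\Omega}\min_{\xi\in\Omega_n}\|p-\xi\|$. Since $\Omega$ is connected, $n\gtrsim1/h_{\Omega_n,\Omega}$. Hence $\mathcal E(\Omega_n)\lesssim\exp(-h_{\Omega_n,\Omega}^{-\gamma})$ for every $\gamma\in(0,1/2)$. The fill distance is measured in $\Omega$, while the error is measured on $K$.

### 4.3 The Approximations $U_f^n$, Samples of a Discrete Orbit

Samples of the recursion $\phi_{i+1}=f(\phi_i)$ need not lie on one compact arc. The next theorem covers this situation.

**Theorem 4** *Let $V\in\mathcal V$, and let $\phi$ converge to a hyperbolic attracting limit cycle of period $t_{\rm per}$. Suppose that for some $s>0$,*
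$$\operatorname{dist}(it_*/t_{\rm per},\mathbb Z)\gtrsim i^{-s}\qquad(i\in\mathbb N),$$
*as holds for almost every $t_*$. Set $\Omega_n:=\{\phi(it_*)\mid1\le i\le n\}$. Then $\mathcal E(\Omega_n)\le e^{-n^\gamma}$ for each $\gamma\in(0,1/2)$ and all large $n$.*

*Proof* By the asymptotic phase theorem [16, Chapter IX], there is a periodic solution $\phi_*$ with $\|\phi(t)-\phi_*(t)\|\lesssim e^{-ct}$.

Let $u$ be the residual of an observable of norm at most one. Use only the last $m:=\lfloor c_1n/\log n\rfloor$ samples, with $c_1$ small. Reduced modulo $t_{\rm per}$, their times have mutual distances $\gtrsim n^{-s}$. Since $u$ is uniformly Lipschitz and vanishes at the samples, $|u\circ\phi_*|\lesssim e^{-ct_*n/2}$ at these times.

Proposition 3 gives, on a fixed disc about $t=0$,
$$|u\circ\phi_*|\lesssim e^{-c_2m}+e^{-ct_*n/2}(Cn^s)^m\lesssim e^{-c_3n/\log n}.$$
Theorem 2 now yields (14) as before. ∎

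## 5 Approximation of the Orbital Koopman Operator

The orbital Koopman operator of a trajectory $\psi$ is $\mathcal U_\psi g:=g\circ\psi$. In [1] it is approximated from samples of $\psi$ itself. Here we use samples of a different trajectory.

Suppose that the values $g(\xi)$ and velocities $V(\xi)$ are recorded for $\xi\in\Omega_n$. Define, componentwise,
$$V^n:=\mathfrak K_0^{-1}P_{\Omega_n}(\mathfrak K_0V),$$
and let $S^n(t)$ be the flow of $V^n$. For a trajectory $\psi(t)=S(t)\psi_0$, set
$$(\widehat{\mathcal U}{}^n_\psi g)(t):=(P_{\Omega_n}g)\big(S^n(t)\psi_0\big).$$
This expression depends only on the recorded data and on $\psi_0$.

**Theorem 5** *Under the hypotheses of Theorem 3(a) or Theorem 4, for each $\gamma\in(0,1/2)$ and all large $n$,*
$$\big|(\mathcal U_\psi g)(t)-(\widehat{\mathcal U}{}^n_\psi g)(t)\big|\le e^{-n^\gamma}\|g\|_{H_X}$$
*for all $g\in H_X$, $\psi_0\in K$ and $t\in[0,t_*]$.*

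*Proof* Fix $\gamma'\in(\gamma,1/2)$. Let $K'$ be a closed disc containing all points within distance one of $\{S(t)p\mid p\in K,\ 0\le t\le t_*\}$.

The components of $\mathfrak K_0V$ belong to $H_X$. By (14), $\|V^n-V\|_{C(K')}\lesssim e^{-n^{\gamma'}}$. Gronwall's inequality, with the Lipschitz constant of $V$ on $K'$, gives
$$\|S^n(t)\psi_0-\psi(t)\|\lesssim e^{-n^{\gamma'}}$$
as long as $S^n(t)\psi_0\in K'$. For large $n$ this holds throughout $[0,t_*]$. The error in the theorem is then at most
$$\big|g(\psi(t))-g(S^n(t)\psi_0)\big|+\|(I-P_{\Omega_n})g\|_{C(K')}\lesssim e^{-n^{\gamma'}}\|g\|_{H_X}.$$
Since $\gamma'>\gamma$, the theorem follows. ∎

Taking $t=t_*$ gives a data-driven approximation of $U_f$ on $K$.

## 6 Analytical Examples

*Example 1* The Van der Pol oscillator is
$$\dot\phi_1=\phi_2,\qquad\dot\phi_2=-\phi_1+\epsilon(1-\phi_1^2)\phi_2,\qquad\epsilon>0 .$$
Set $F(x):=\epsilon(x^3/3-x)$, $x:=\phi_1$ and $y:=\phi_2+F(\phi_1)$. This polynomial automorphism gives (3) with $k=3$, $G=x$ and $b=0$. By Theorem 1(i), the system belongs to $\mathcal V$ for every $\epsilon>0$. Thus (1) holds, with the Gaussian kernel in the original variables.

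Example 11 of [1] compares the approximations generated by two discrete orbits. It shows that they agree asymptotically on the space generated by the intersection of their limiting sets. For the Gaussian kernel and almost every time step, Theorem 4 shows that any two nonconstant orbits give approximations within $2e^{-n^\gamma}\|g\|_{H_X}$ of each other on $K$, for *every* $g\in H_X$.

*Example 2* After a rescaling of time, the tunnel-diode circuit in Example 1 of [1] has the form (3). Here $G$ has degree one, $b>0$, and
$$F(x)=17.76x-103.79x^2-229.62x^3-226.31x^4+83.2x^5 .$$
Since $4F_4^2\ne10F_5F_3$, Theorem 1(ii) applies and (1) holds. A short transient segment therefore suffices to approximate the Koopman operator throughout the phase portrait.

*Example 3* The Lotka–Volterra system $\dot x=x(y-2)$, $\dot y=y(1-x)$ preserves $J=xy^2e^{-x-y}$. The pendulum $\dot x=-\sin y$, $\dot y=x$ preserves $J=x^2/2-\cos y$.

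In both cases, let $c$ be the value of $J$ on the sampled orbit. Then $g:=(J-c)\mathfrak K_0$ belongs to $H_X$ and vanishes at every sample. Hence $U_f^ng=0$ for all $n$, while $(U_fg)(p)\ne0$ whenever $J(p)\ne c$. Convergence fails at every point off the sampled level set.

*Example 4* The degree condition in Theorem 1 cannot be dropped. Consider $\dot x=y-x^4$, $\dot y=-x$, for which $b=0$ and $k=2\deg G+2$.

Let $A$ be a nonzero real solution of $A''=4yA$. It is entire of order $3/2$. The function $u:=2x^2A(y)+A'(y)$ satisfies $\dot u=-2x^3u$. For any initial point we can choose $A$ so that $u$ vanishes there, and then $u\mathfrak K_0\in H_X$ vanishes on the whole orbit.

Thus $H_\Omega\ne H_X$ for every orbit, although no nonconstant orbit is algebraic [7]. Transcendence of the orbit alone does not imply convergence.

## 7 Conclusions

For systems in $\mathcal V$, Gaussian samples on one arc determine every observable in $H_X$ on the whole plane. On compact sets with interior the worst-case error satisfies
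$$\frac{\log\log(1/\mathcal E(\Omega_n))}{\log n}\longrightarrow\frac12 ,$$
which is the best exponent available to unrestricted samples. Of the four systems used as illustrations in [1], two have this property, and in the other two an entire first integral prevents convergence away from the sampled level set.

The estimates assume exact data and exact arithmetic, and we make no claim about numerical stability. The proof of Theorem 2 uses compactness and gives no value for $n_0$. We have not determined the factor $n^{o(1)}$ between the two exponents in (1). Nor do we treat the doubly projected operator $g\mapsto P_{\Omega_n}((P_{\Omega_n}g)\circ f)$ of [1], since composition with $f$ need not preserve $H_X$.

## A Results from Complex Analysis

### A.1 Plurisubharmonic Functions and Positive Currents

**Proposition 1 ([17], Theorems 3.2.12 and 4.1.8)** *Let a family of plurisubharmonic functions on $\mathbb C^2$ be locally uniformly bounded above, with suprema on a fixed ball uniformly bounded below. Then the family is bounded in $L^q(E)$ for every compact $E$ and every $1\le q<\infty$.*

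**Proposition 2 (Siu [18])** *Let $T$ be a closed positive $(1,1)$-current on $\mathbb C^2$, and let $c>0$. The points at which the Lelong number of $T$ is at least $c$ form an analytic subset of $\mathbb C^2$ of dimension at most one, contained in $\operatorname{supp}T$.*

### A.2 A "Many Zeros" Estimate in One Variable

The following estimate is standard.

**Proposition 3** *Let $D\subset\mathbb C$ be a bounded simply connected domain, and let $E\subset D$ be compact. There are $c,C>0$ with the following property. Suppose that $\psi$ is holomorphic on $D$, that $|\psi|\le1$, and that $|\psi|\le\eta$ at $n$ points of $E$ with mutual distances at least $d\in(0,1]$. Then*
$$\sup_E|\psi|\le e^{-cn}+\eta\,(C/d)^n .$$

*Proof* A conformal map is bi-Lipschitz on $E$, so we may assume that $D$ is the unit disc. Let $B$ be the Blaschke product with zeros at the given points $a_1,\dots,a_n$. Let $B_i$ be the same product without its $i$th factor. The function
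$$\psi_1:=\sum_i\psi(a_i)\,B_i/B_i(a_i)$$
interpolates $\psi$ at these points and is bounded by $n\eta(C_1/d)^n$. By the maximum principle, $|\psi-\psi_1|\le(1+\sup_D|\psi_1|)\,|B|$. Since $|B|\le e^{-cn}$ on $E$, the estimate follows. ∎
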